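# A generalized Bloch theorem for multilevel banded block-Toeplitz matrices with regular or singular symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cobanera, Alase, Ortiz and Viola proved that, on a long chain with a regular symbol, every solution of the bulk equation of a banded block-Toeplitz matrix is the sum of an extended solution and two solutions attached to the ends. We extend this theorem to arbitrary symbols on the lattice points of a rational convex polytope in any dimension $D$. The bulk solution space is spanned by polynomial-exponential modes, either extended or confined near intersections of walls. Their depth and degree obey an explicit bound that is independent of the sample size. For regular symbols, extended and single-wall modes suffice on samples of every size, with orders that are optimal on large boxes. On boxes at least as wide as the stencil, a basis is then obtained from one-dimensional problems. For singular symbols (flat bands), any face of a box can be indispensable. On rectangles we find the exact size threshold, for given rank and bandwidth, beyond which interior, edge and corner modes always suffice. The worst-case order on large boxes is quadratic in rank times bandwidth when $D=2$, and doubly exponential in $D$ in general.

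## 1. Introduction

A lattice model with translation-invariant couplings of finite range, cut down to a finite sample, gives a matrix whose rows repeat one pattern except near the boundary. Its eigenvalue equation splits into a *bulk equation*, which does not depend on the boundary conditions, and a *boundary equation*. A complete solution of the former is an Ansatz valid for all boundary conditions at once.

For a chain of $N$ sites, Ref. [1] solved the bulk equation of a banded block-Toeplitz (BBT) matrix with $d\times d$ blocks and $\tau+1$ block diagonals. Let $A(w)$ be the symbol and $\mathbf A$ the corresponding operator on the infinite chain. If $\det A\not\equiv0$ and $N\ge2\sigma+\tau$, where $\sigma=d\tau-\dim\operatorname{Ker}\mathbf A$, the bulk solution space is

$$\mathcal M=\mathbf P_{1,N}\operatorname{Ker}\mathbf A\oplus\mathcal F^-\oplus\mathcal F^+ .\tag{1}$$

Here $\mathbf P_{1,N}$ denotes restriction to the chain, and $\mathcal F^\pm$ consist of solutions supported within $\sigma$ sites of an end. For singular symbols, Ref. [1] obtains only an inclusion. It leaves the multilevel case open, pointing to the lack of a Smith factorization in several variables.

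We treat both cases together. The problem divides into three questions.

- **Which modes are needed in general?** For any symbol and any convex sample, it suffices to take modes attached to sets of walls, of an explicit order independent of the sample size (Theorem 3.5). On a large box there is one family for each face.
- **What does regularity add?** Modes attached to two or more walls become unnecessary, and the orders become linear in $d$ and in the range of the couplings (Theorem 3.6). On boxes at least as wide as the stencil there is an explicit basis (Theorem 3.9).
- **What do flat bands cost?** On rectangles we give a sharp size threshold and a quadratic order (Theorem 3.10). In general, every face may be needed, and doubly exponential growth in $D$ is unavoidable (Propositions 3.11 and 3.12).

The one-dimensional theory has a parallel history in systems theory. Antoniou, Vardulakis and Karampetakis [2] described the regular case on a finite interval, and Karampetakis [3] treated non-regular symbols. We claim no novelty for $D=1$. Recent work on non-invertible outer blocks [4] also concerns chains. The higher-dimensional version of (1) in Ref. [5] keeps translation symmetry in all directions but one. Superpositions of complex Bloch waves on fully finite samples underlie non-Bloch band theory [6], and Zhang, Shu and Sun [7] construct planar eigenstates from standing waves and a transfer matrix.

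On infinite lattices and orthants, the density of polynomial-exponential solutions is the discrete form of the Ehrenpreis–Palamodov principle; see Oberst [8]. Its algebraic core is the Nullstellensatz with nilpotents of Eisenbud and Hochster [9], of which Lemma 3.4 is an effective version. For finite windows, the closest results we know concern systems with finitely many characteristic roots, including roots at infinity [10, 11]. That hypothesis excludes every square symbol with a non-empty Fermi variety once $D\ge2$.

Several of our tools are borrowed. Assigning one variable to each wall is Cox's homogenization [12], used similarly in [11]. A wall-by-wall support argument for scalar operators on convex sets appears in [13]. We use Dubé's degree bound [14] and the Mayr–Meyer ideals [15], homogenized as in [16]. The use of a generically exact complex in Section 3.4 follows Gruson, Lazarsfeld and Peskine [17], and in rank one the threshold found there is the degree of Dixon's resultant matrix [18].

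Section 2 fixes the setting and Section 3 contains the structure theorems. Sections 4 and 5 derive a kernel algorithm and an eigenvector Ansatz, and work out an example.

## 2. Preliminaries

### 2.1. Boundary-modified multilevel BBT matrices

A *stencil* is a finite set $Q\subset\mathbb Z^D$ containing $0$. Its widths are $\tau_i=\max_Qr_i-\min_Qr_i$. A *symbol* is a matrix Laurent polynomial

$$A(w)=\sum_{r\in Q}a_rw^r,\qquad a_r\in\mathbb C^{d\times d},$$

in which some coefficients may vanish. It acts by $(\mathbf A\psi)_j=\sum_ra_r\psi_{j+r}$. We write $T_i$ for the shift with symbol $w_i$. Rectangular systems are included by padding with zeros.

The *bulk* of a set $\Omega\subseteq\mathbb Z^D$ is $\Omega^\circ=\{j:j+Q\subseteq\Omega\}$. Its *bulk solution space* is

$$\mathcal M(\Omega)=\{\psi:\Omega\to\mathbb C^d\ :\ (\mathbf A\psi)_j=0\text{ for all }j\in\Omega^\circ\}.$$

Bulk solutions restrict to bulk solutions on subsets.

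A *sample* is a finite non-empty set of the form

$$\Lambda=\{j\in\mathbb Z^D:\lambda_b(j)\ge0,\ b=1,\dots,k\},\qquad\lambda_b(j)=u_b\cdot j+\beta_b,$$

with $u_b\in\mathbb Z^D$ primitive and $\beta_b\in\mathbb Z$. We call the indices $b$ *walls*. Since $\Lambda$ is finite, the normals $u_b$ span $\mathbb R^D$, so the map $j\mapsto\lambda(j)=(\lambda_b(j))_b$ is injective.

For a set $J$ of walls, let $\Lambda_J=\{j:\lambda_b(j)\ge0\text{ for }b\in J\}$. With $p_b=\min_Qu_b\cdot r$, we have

$$\Lambda_J^\circ=\{j:\lambda_b(j)+p_b\ge0\text{ for }b\in J\}.$$

A *box* has $N_i$ sites in direction $i$, bounded by a lower and an upper wall. A set of its walls is a *face* if it contains no two opposite walls. There are $3^D$ faces, counting $\emptyset$.

**Definition 2.1.** A matrix $C$ acting on functions $\Lambda\to\mathbb C^d$ is a *boundary-modified BBT matrix* with symbol $A$ if $(C\psi)_j=(\mathbf A\psi)_j$ for all $j\in\Lambda^\circ$. Its other rows are arbitrary.

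In particular, $\operatorname{Ker}C\subseteq\mathcal M(\Lambda)$.

### 2.2. Modes

**Definition 2.2.** A *$J$-mode of order $s$* is an element of $\mathcal M(\Lambda_J)$ of the form

$$\psi_j=z^jf_{\lambda_J(j)}(j),\qquad z\in(\mathbb C^*)^D,\quad\lambda_J(j)=(\lambda_b(j))_{b\in J},$$

where each $f_\alpha$, $\alpha\in\mathbb N_0^J$, is a vector polynomial of degree less than $s-|\alpha|$. In particular, $f_\alpha=0$ for $|\alpha|\ge s$. We write $\mathcal E_J^s\subseteq\mathcal M(\Lambda)$ for the span of the restrictions of these modes to $\Lambda$.

The $\emptyset$-modes are *extended*: they are Bloch waves on all of $\mathbb Z^D$, with complex momentum and a polynomial prefactor. Any other $J$-mode vanishes at the sites where $\sum_{b\in J}\lambda_b(j)\ge s$.

### 2.3. The lifted symbol and regularity

Introduce one variable for each wall, and let $S=\mathbb C[x_1,\dots,x_k]$. The *lifted symbol* is the polynomial matrix

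$$\hat A(x)=\sum_{r\in Q}a_r\prod_bx_b^{\,u_b\cdot r-p_b}=x^{-p}A(w(x)),\qquad w_i(x)=\prod_bx_b^{u_{b,i}}.$$

It does not depend on the offsets $\beta_b$, which fix the size of the sample. Elements of $S^d$ are row vectors, with standard basis $e_m$, and $I=S^d\hat A$ is the row module. For $\xi\in\mathbb C^k$, let $\mathfrak m_\xi$ be its maximal ideal and put $J(\xi)=\{b:\xi_b=0\}$.

The symbol is *regular* if $\det A\not\equiv0$, and *singular* otherwise. For regular $A$ we define two kinds of exponents.

- $\nu$ is the largest order of a pole of $A^{-1}$ along an irreducible Laurent polynomial, or $0$ if there is no pole. Comparing widths gives $\nu\le d\max_i\tau_i$.
- $\nu_b$ is the order of the pole of $\hat A^{-1}$ along $x_b=0$. Comparing degrees gives $\nu_b\le d(\max_Qu_b\cdot r-p_b)$.

If $v_b$ denotes the minimum of $u_b\cdot j$ over the support of a Laurent polynomial, then

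$$\nu_b=v_b(\det A)-v_b(\operatorname{adj}A)-p_b.\tag{2}$$

Moreover, $\nu_b=0$ exactly when the *principal coefficient* $\sum_{u_b\cdot r=p_b}a_rw^r$ is regular.

The map $x\mapsto w(x)$ is a submersion of tori, so it preserves orders of poles. Hence all poles of $\hat A^{-1}$ other than those along the $x_b$ have order at most $\nu$.

## 3. Structural characterization of the bulk solution space

### 3.1. The bulk equation in dual form

A *covector* is a finitely supported family $g=(g_j)$ of row vectors, paired with $\psi$ by $\sum_jg_j\psi_j$. We encode it in two ways:

$$g(w)=\sum_jg_jw^j,\qquad\hat g=\sum_jg_jx^{\lambda(j)}.$$

Let $S_J=S[x_b^{-1}:b\notin J]$.

**Lemma 3.1.** *For a covector $g$ supported in $\Lambda_J$, the following are equivalent:*

*(a) $g$ annihilates $\mathcal M(\Lambda_J)$;*

*(b) $g(w)=h(w)A(w)$ for a covector $h$ supported in $\Lambda_J^\circ$;*

*(c) $\hat g\in S_J^d\hat A$.*

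*In particular, a covector supported in $\Lambda$ annihilates $\mathcal M(\Lambda)$ if and only if $\hat g\in I$.*

*Proof.* The covectors in (b) are the linear combinations of bulk equations, and $\mathcal M(\Lambda_J)$ is their annihilator in the full dual space. This gives (a)$\Leftrightarrow$(b).

The identity in (b) is equivalent to $\hat g=\big(\sum_jh_jx^{\lambda(j)+p}\big)\hat A$, so (b) implies (c). Conversely, suppose $\hat g=h'\hat A$ with $h'\in S_J^d$. The exponents of $\hat g$ lie in one coset of the lattice $\{(u_b\cdot j)_b:j\in\mathbb Z^D\}$, and the same holds for $\hat A$. We may therefore discard every term of $h'$ whose exponent is not of the form $\lambda(j)+p$. For the remaining terms, membership in $S_J^d$ says that $j\in\Lambda_J^\circ$. ∎

To show that a family of solutions spans $\mathcal M(\Lambda)$, it is thus enough to show that it *detects* every covector with $\hat g\notin I$, meaning that some member pairs non-trivially with $g$. The next lemma supplies detecting modes.

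**Lemma 3.2.** *Let $g$ be supported in $\Lambda$, let $s\ge1$, and let $\mathfrak a\supseteq\mathfrak m_\xi^s$ be an ideal with $\hat g\notin I+\mathfrak aS^d$. Then $g$ is detected by a $J(\xi)$-mode of order $s$, with $z_i=\prod_{b\notin J(\xi)}\xi_b^{u_{b,i}}$. If $\mathfrak a$ contains $x_c-\xi_c$ and $\xi_c\neq0$ for all $c\ne b$, the mode has the form $z^jf(\lambda_b(j))$.*

*Proof.* Put $J=J(\xi)$. Choose a linear functional $\mu$ on $S^d/(I+\mathfrak aS^d)$ with $\mu(\hat g)\ne0$. The variables $x_b$ with $b\notin J$ act invertibly on this quotient, so we may define

$$(\psi_j)_m=\mu\big(x^{\lambda(j)}e_m\big),\qquad j\in\Lambda_J.$$

For $j\in\Lambda_J^\circ$ we have $(\mathbf A\psi)_{j,m}=\mu(x^{\lambda(j)+p}e_m\hat A)=0$. The pairing of $g$ with $\psi$ is $\mu(\hat g)\neq0$.

For $b\notin J$, expand

$$x_b^{\lambda_b(j)}=\xi_b^{\lambda_b(j)}\sum_{v\ge0}\binom{\lambda_b(j)}{v}\Big(\frac{x_b-\xi_b}{\xi_b}\Big)^v.$$

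The sum is finite on the quotient, and the binomial coefficient is a polynomial of degree $v$ in $j$. Since $\mu$ kills $\mathfrak m_\xi^sS^d$, the solution $\psi$ has the form of Definition 2.2. If $x_c-\xi_c\in\mathfrak a$, only $v=0$ survives in the expansion of $x_c^{\lambda_c(j)}$. This gives the last statement. ∎

The modes attached to $\xi$ are thus computed from a finite-dimensional quotient that does not depend on the sample size. This quotient replaces the generalized evaluation map of [1].

### 3.2. Arbitrary symbols

We need to bound the order $s$ uniformly over the points $\xi$. Throughout this subsection, $R=\mathbb C[x_1,\dots,x_n]$.

**Lemma 3.3.** *Let $g$ be a non-zero element of a finitely generated $R$-module $M$. At least one of the following holds:*

*(a) $g\notin(x_b-\zeta)M$ for some $b$ and some $\zeta\in\mathbb C$;*

*(b) some non-zero multiple of $g$ is annihilated by a power of a maximal ideal.*

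*Proof.* Let $V\ne\emptyset$ be the zero set of $\operatorname{Ann}g$. If $V$ is finite, then $Rg\cong R/\operatorname{Ann}g$ is a product of local Artinian rings, and (b) holds.

Otherwise some coordinate $x_b$ takes infinitely many values on $V$. The module $M/Rg$ has finitely many associated primes, each containing at most one polynomial $x_b-\zeta$. We can therefore choose a value $\zeta$ taken on $V$ such that $x_b-\zeta$ is a non-zero-divisor on $M/Rg$.

If $g=(x_b-\zeta)g'$, it follows that $g'=fg$ for some $f\in R$. Then $1-(x_b-\zeta)f$ annihilates $g$, although it equals $1$ at a point of $V$. This contradiction proves (a). ∎

We use Dubé's theorem [14]: *an ideal in $n$ variables generated in degrees at most $\delta$ has, for every monomial order, a reduced Gröbner basis of degree at most $2(\delta^2/2+\delta)^{2^{n-1}}$.* For $\delta\ge1$, set

$$G=(d+\delta)^{2^{k+3}},\qquad s_*=kG.\tag{3}$$

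**Lemma 3.4.** *Let $n\le k$, and let $I\subseteq R^d$ be any submodule generated in degrees at most $\delta$. If $g\in R^d\setminus I$, then $g\notin I+\mathfrak m_\xi^{s_*}R^d$ for some $\xi\in\mathbb C^n$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Apply Lemma 3.3 to the class of $g$ in $R^d/I$. In case (a), substitute $x_b=\zeta$. This does not raise degrees, and the induction hypothesis supplies the other coordinates of $\xi$.

In case (b), translate the maximal ideal to $\mathfrak m=(x_1,\dots,x_n)$, and suppose that $g\in I+\mathfrak m^{s_*}R^d$. The multiple of $g$ in (b) then has a representative $g_1$ satisfying

$$g_1\in\mathfrak m^{s_*}R^d,\qquad g_1\notin I,\qquad\mathfrak m^tg_1\subseteq I\ \text{ for some }t.\tag{4}$$

We show that this is impossible.

Homogenize the generators of $I$ to degree $\delta$ with a new variable $x_0$, and replace $e_m$ by $\eta_1^{m-1}\eta_2^{d-m}$. The resulting polynomials generate an ideal $\mathfrak I$ in $n+3$ variables, homogeneous in $x$ and in $\eta$ separately. Use the graded lexicographic order with $x_0$ largest. The generators have degree $\delta+d-1$, so the reduced Gröbner basis of $\mathfrak I$ has degree at most

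$$2\big((d+\delta)^2/2\big)^{2^{n+2}}\le G.$$

Encode $g_1$ in the same way, homogenizing to a degree so high that the resulting polynomial $\tilde g$ satisfies $x_b^t\tilde g\in\mathfrak I$ for $b=1,\dots,n$. We have $\tilde g\notin\mathfrak I$. Otherwise, taking the part of $\eta$-degree $d-1$ and setting $x_0=1$ would give $g_1\in I$. Hence the normal form $g'$ of $\tilde g$ is non-zero.

A reduction step preserves both degrees and does not raise the exponent of $x_0$. Every term of $g'$ therefore has degree at least $s_*\ge nG$ in $x_1,\dots,x_n$. In particular, the leading monomial $\mathfrak u$ of $g'$ is divisible by $x_b^G$ for some $b\ge1$.

Since $x_b^tg'\in\mathfrak I$, the monomial $x_b^t\mathfrak u$ is divisible by a leading monomial of the Gröbner basis. That monomial has degree at most $G$, so it already divides $\mathfrak u$. This contradicts the fact that $g'$ is a normal form. ∎

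These lemmas yield the general form of (1).

**Theorem 3.5.** *Let $A$ be any symbol and $\Lambda$ any sample with $k$ walls. Put $\delta=\max(1,\deg\hat A)$ and $s_*=k(d+\delta)^{2^{k+3}}$, a number independent of the offsets $\beta_b$. Then*

$$\mathcal M(\Lambda)=\sum_{J\subseteq\{1,\dots,k\}}\mathcal E_J^{s_*}.\tag{5}$$

*For a box, $k=2D$ and $\deg\hat A\le\sum_i\tau_i$. If all $N_i>s_*$, then*

$$\mathcal M(\Lambda)=\sum_{J\text{ a face}}\mathcal E_J^{s_*}.\tag{6}$$

*Proof.* By Lemmas 3.4 and 3.2, every covector with $\hat g\notin I$ is detected by a mode of order $s_*$. Lemma 3.1 then gives (5). For opposite walls $b,c$ of a box, $\lambda_b+\lambda_c=N_i-1\ge s_*$. Hence $\mathcal E_J^{s_*}=0$ unless $J$ is a face. ∎

The same argument removes from (5) every set $J$ with $\min_\Lambda\sum_{b\in J}\lambda_b\ge s_*$. On large dilates of a fixed polytope, this leaves only sets of walls that actually meet. On samples that are small compared with $s_*$, the statement carries no information. The next two subsections give much smaller constants.

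### 3.3. Regular symbols

For regular $A$, let $\mathcal F_b$ be the span of the restrictions to $\Lambda$ of the half-space solutions in $\mathcal M(\Lambda_{\{b\}})$ of the form

$$\psi_j=z^jf(\lambda_b(j)),\qquad|z_1|=\dots=|z_D|=1,\qquad f(\alpha)=0\ \text{ for }\alpha\ge\nu_b.$$

These are plane waves of real momentum along the wall, confined to its first $\nu_b$ layers.

**Theorem 3.6.** *If $A$ is regular, then for every sample, of any size,*

$$\mathcal M(\Lambda)=\mathcal E_\emptyset^{\nu}+\sum_{b=1}^k\mathcal F_b,\qquad\dim\mathcal M(\Lambda)=d\,\big(|\Lambda|-|\Lambda^\circ|\big).\tag{7}$$

*Proof.* Since $hA=0$ implies $h=0$, the bulk equations are linearly independent. This gives the dimension.

Let $\hat g\notin I$. Then the rational vector $h=\hat g\hat A^{-1}$ has a pole along some irreducible polynomial $\pi\in S$. Let $s\ge1$ be the order of the pole of $\hat A^{-1}$ along $\pi$. Write $\det\hat A=\pi^n\gamma$ with $\gamma$ prime to $\pi$. Then $\gamma\pi^s\hat A^{-1}$ is polynomial. Also $\gamma h=\theta/\pi^t$, where $t\ge1$ and $\theta$ is a polynomial vector with an entry $\theta_m$ prime to $\pi$.

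Choose a variable $x_b$ occurring in $\pi$. The polynomial $\gamma\,\theta_m\,\partial_b\pi$ is prime to $\pi$, and so is $x_b$ unless $\pi$ is a multiple of $x_b$. The corresponding resultants in $x_b$, and the leading coefficient of $\pi$ in $x_b$, are non-zero polynomials in the other variables. Choose values $\xi_c$ of modulus one, for $c\ne b$, at which none of them vanishes.

On the line $\{x_c=\xi_c,\ c\ne b\}$, the polynomial $\pi$ has a simple root $\xi_b$ at which $\gamma\theta_m\neq0$. This root is zero exactly when $\pi$ is a multiple of $x_b$. Along the line, $h$ has a pole at $\xi_b$, whereas $(x_b-\xi_b)^s\hat A^{-1}$ does not. Consequently,

$$\hat g\notin I+\mathfrak aS^d,\qquad\mathfrak a=\big((x_b-\xi_b)^s,\ x_c-\xi_c\ (c\ne b)\big).$$

Now apply Lemma 3.2. If $\xi_b\ne0$, then $s\le\nu$ and $g$ is detected by $\mathcal E_\emptyset^\nu$. If $\xi_b=0$, then $s=\nu_b$ and $g$ is detected by $\mathcal F_b$. ∎

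**Proposition 3.7.** *Let $A$ be regular and let $\Lambda$ be a sufficiently large box. Then (7) fails if $\nu$ or any one $\nu_b$ is lowered, provided it is positive. The extended solutions span $\mathcal M(\Lambda)$ if and only if all principal coefficients are regular.*

*Proof.* Suppose that row $m$ of $A^{-1}$ has a pole of order $\nu\ge1$ along an irreducible $\pi$. Write $\det A=\pi^n\gamma$ with $\gamma$ prime to $\pi$, and take

$$g(w)=w^{j_0}(\gamma\pi)^{\nu-1}e_m,$$

supported far from all walls. Since $gA^{-1}$ has a pole, $g$ does not annihilate $\mathcal M(\Lambda)$. It does annihilate every $\mathcal F_b$.

A non-zero extended mode $z^jf(j)$ has $\det A(z)=0$, as one sees from the top-degree part of $f$. At such a point $z$, all derivatives of $g(w)$ of order less than $\nu-1$ vanish. So $g$ also annihilates $\mathcal E_\emptyset^{\nu-1}$.

Next suppose that $\nu_b\ge1$, and let row $m$ of $\operatorname{adj}A$ attain $v_b(\operatorname{adj}A)$. Take

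$$g=w^{j_0}(\det A)\,e_m=hA,\qquad h=w^{j_0}e_m\operatorname{adj}A.$$

Choose $j_0$ far from the other walls, so that the minimum of $\lambda_b$ on the support of $g$ is $\nu_b-1$. By (2), its minimum on the support of $h$ is $-p_b-1$. Thus $h$, which is unique, is not supported in $\Lambda^\circ$, and $g$ does not annihilate $\mathcal M(\Lambda)$.

However, $g$ annihilates all of $\mathcal M(\mathbb Z^D)$, all $\mathcal F_c$ with $c\neq b$, and everything supported in the first $\nu_b-1$ layers of wall $b$. This proves that $\nu_b$ cannot be lowered. Together with (7), it also proves the last assertion. ∎

**Remark 3.8.** For $D=1$, $\det\hat A$ is a binary form of degree $d\tau$. By the Smith form, its roots in $\mathbb C^*$, at $0$ and at $\infty$ count, with multiplicity, the independent extended solutions and the finitely supported solutions on the two half-lines. For $N\ge\tau$ we have $\dim\mathcal M(\Lambda)=d\tau$. Hence (7) is a direct sum, and (1) holds for every $N\ge\tau$.

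For $D\ge2$ the sum (7) is generally not direct. On a box we can nevertheless select a basis. Assume $N_i\ge\tau_i$, and choose sets $Z_i'\subseteq Z_i\subset\mathbb C^*$ such that

$$|Z_i|=N_i,\qquad|Z_i'|=N_i-\tau_i,\qquad\det A\ne0\ \text{ on }Z_1\times\dots\times Z_D.\tag{8}$$

For regular $A$, one may take $Z_i$ to be the $N_i$-th roots of unity multiplied by $e^{\mathrm i\vartheta_i}$, for almost every $\vartheta\in\mathbb R^D$. Put

$$\Gamma_i=\prod_{l<i}Z_l'\times\prod_{l>i}Z_l.$$

For $\zeta\in\Gamma_i$, setting $w_l=\zeta_l$ for all $l\neq i$ gives a regular one-variable symbol $A_\zeta(w_i)$. Let $\mathcal L_{i,\zeta}$ consist of the functions $\phi_{j_i}\prod_{l\ne i}\zeta_l^{j_l}$, where $\phi$ is a bulk solution for $A_\zeta$ on the chain of $N_i$ sites. The stencil of this chain is the $i$-th projection of $Q$.

**Theorem 3.9.** *For a regular symbol on a box with all $N_i\ge\tau_i$, and any choice (8),*

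$$\mathcal M(\Lambda)=\bigoplus_{i=1}^D\ \bigoplus_{\zeta\in\Gamma_i}\mathcal L_{i,\zeta}.$$

*Proof.* Each $\mathcal L_{i,\zeta}$ lies in $\mathcal M(\Lambda)$ and has dimension $d\tau_i$. These dimensions add up to $\dim\mathcal M(\Lambda)$, because

$$\sum_i\tau_i|\Gamma_i|=\prod_iN_i-\prod_i(N_i-\tau_i).$$

It remains to prove independence. Suppose that $\sum\psi^{i,\zeta}=0$ with $\psi^{i,\zeta}\in\mathcal L_{i,\zeta}$, and let $i$ be the least index with a non-zero term $\psi^{i,\zeta}$.

Expand all terms in the functions $z^j$, $z\in\prod_lZ_l$, which form a basis of the scalar functions on $\Lambda$. Terms with a larger first index involve only points with $z_i\in Z_i'$. Terms with the same first index and different $\zeta$ involve disjoint sets of points. Hence the chain solution belonging to $\psi^{i,\zeta}$ has the form $\phi_t=\sum_{\xi\in Z_i'}\xi^tc_\xi$.

Its bulk equation reads $\sum_{\xi\in Z_i'}\xi^tA_\zeta(\xi)c_\xi=0$ for $|Z_i'|$ consecutive values of $t$. By Vandermonde, $A_\zeta(\xi)c_\xi=0$ for each $\xi$. By (8), all $c_\xi$ vanish, a contradiction. ∎

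### 3.4. Singular symbols on a rectangle

Let $\rho$ denote the rank of $A$ over the field of rational functions.

**Theorem 3.10.** *Let $D=2$ and $\rho,\tau_1,\tau_2\ge1$, and let $\Lambda$ be a rectangle.*

*(i) If*

$$N_i\ge(\rho+1)\tau_i\ \text{ for both }i,\qquad N_i\ge(\rho+2)\tau_i\ \text{ for at least one }i,\tag{9}$$

*then every symbol of rank $\rho$ satisfies $\mathcal M(\Lambda)=\sum_{J\text{ a face}}\mathcal E_J^s$ with $s=2\rho^2\tau_1\tau_2$.*

*(ii) If $N_i>\tau_i$ for both $i$ and (9) fails, there is a symbol of rank $\rho$ for which even the full spaces $\mathcal M(\Lambda_J)|_\Lambda$, with $J$ a face, do not span $\mathcal M(\Lambda)$.*

*(iii) For odd $\rho$, there is a symbol of rank $\rho$ that requires $s\ge(\rho+1)^2\tau_1\tau_2/4$ on all sufficiently large rectangles.*

*Proof.* Regard the two wall variables in each direction as homogeneous coordinates on a factor of $\mathbb P^1\times\mathbb P^1$. Recall the cohomology of $\mathcal O(a_1,a_2)$:

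- $H^0\neq0$ exactly when both $a_i\ge0$;
- $H^1\ne0$ exactly when one $a_i\ge0$ and the other is at most $-2$;
- $H^2\ne0$ exactly when both $a_i\le-2$.

Right multiplication by $\hat A$ is a map $\mathcal O^d\to\mathcal O(\tau)^d$. Call its kernel $\mathcal K$ and its image $\mathcal I$, and put $n_i=N_i-1-\tau_i$. The lifts $\hat g$ of covectors on $\Lambda$ are exactly the sections of $\mathcal O(n+\tau)^d$. Those lying in $I$ form the image of $H^0(\mathcal O(n)^d)$.

The double dual $\mathcal G=\mathcal I^{**}\subseteq\mathcal O(\tau)^d$ is a reflexive sheaf on a smooth surface. It is therefore a vector bundle of rank $\rho$, and it equals $\mathcal I$ off a finite set. Write $\det\mathcal G=\mathcal O(\ell)$. The maximal minors of $\mathcal O^d\to\mathcal G$ are sections of $\mathcal O(\ell)$ with finitely many common zeros. Those of $\mathcal G\to\mathcal O(\tau)^d$ are sections of $\mathcal O(\rho\tau-\ell)$, not all zero. Hence $0\le\ell_i\le\rho\tau_i$.

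*Proof of (i), local step.* Let $g$ annihilate all face modes of order $s$. We claim that $\hat g$ is a section of $\mathcal I(n)$.

Dehomogenize on one of the four standard charts, with coordinate ring $R$, and keep the names $g$ and $I$. By Lemma 3.2, $g\in I+\mathfrak m_\xi^sR^d$ at every point $\xi$ of the chart. Suppose that $g\notin I$, and apply Lemma 3.3.

In case (a), $g$ remains non-zero in a module over $\mathbb C[x]$ presented by a matrix of rank at most $\rho$ and degree at most $\max_i\tau_i$. Its non-zero invariant factors have degree at most $\rho\max_i\tau_i\le s$. So $g$ survives modulo $(x-\xi)^s$ for some $\xi$, a contradiction.

In case (b), we obtain $g_1$ as in (4), with $s$ in place of $s_*$, at a point $\xi$. It lies in $\mathcal G$ away from $\xi$, hence also at $\xi$ by Hartogs' theorem. Write $g_1=cE$, where the rows of $E$ form a local basis of $\mathcal G$.

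Some maximal minor of $E$ vanishes at $\xi$ to order at most $|\rho\tau-\ell|=\sum_i(\rho\tau_i-\ell_i)$. By Cramer's rule, the entries of $c$ vanish to order at least $s-|\rho\tau-\ell|$. This is at least $2\ell_1\ell_2$: the inequality is affine in each $\ell_i$, and it holds at the four corners of $0\le\ell\le\rho\tau$.

Two general combinations of the maximal minors of $\mathcal O^d\to\mathcal G$ have no common component, and their intersection number is $2\ell_1\ell_2$. The local ideal of these minors therefore contains $\mathfrak m_\xi^{2\ell_1\ell_2}$. This ideal annihilates $\mathcal G/\mathcal I$, so $g_1$ lies in $\mathcal I$ at $\xi$ as well as elsewhere. This contradicts $g_1\notin I$ and proves the claim.

*Proof of (i), global step.* It now suffices to show that $H^1(\mathcal K(n))=0$, since then every section of $\mathcal I(n)$ lies in $I$. We use the Buchsbaum–Rim complex [19, Appendix B.2],

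$$\cdots\to\mathcal C_3=\mathcal G^*(-\ell)^{\oplus\binom d{\rho+2}}\to\mathcal C_2=\mathcal O(-\ell)^{\oplus\binom d{\rho+1}}\to\mathcal O^d\to\mathcal G\to0.$$

It is exact wherever the last map is surjective, hence off a finite set. If $d=\rho+2$, it has no terms beyond $\mathcal C_3$.

The first condition in (9) gives $n_i-\ell_i\ge-1$ for both $i$, so $H^1(\mathcal C_2(n))=0$. By Serre duality, $H^2(\mathcal G^*(n-\ell))$ is dual to

$$H^0\big(\mathcal G(\ell-n-(2,2))\big)\subseteq H^0\big(\mathcal O(\tau+\ell-n-(2,2))\big)^d.$$

The second condition in (9) makes one of these two degrees negative. Hence $H^2(\mathcal C_3(n))=0$.

Let $\mathcal Z$ and $\mathcal K'$ be the kernel and image of $\mathcal C_2\to\mathcal K$. The map $\mathcal C_3\to\mathcal Z$ has a finitely supported cokernel, so $H^2(\mathcal Z(n))=0$. The sequence $0\to\mathcal Z\to\mathcal C_2\to\mathcal K'\to0$ then gives $H^1(\mathcal K'(n))=0$. Finally, $\mathcal K/\mathcal K'$ is finitely supported, so $H^1(\mathcal K(n))=0$.

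*Proof of (ii).* Here $n_i\ge0$, so $H^1(\mathcal O(n))=0$. If $H^1(\mathcal K(n))\ne0$, some section $\hat g$ of $\mathcal I(n)$ is not in $I$. It lies in $S_J^d\hat A$ for every face $J$. By Lemma 3.1, $g$ annihilates every such $\mathcal M(\Lambda_J)$ but not $\mathcal M(\Lambda)$. It therefore suffices to find symbols with $H^1(\mathcal K(n))\neq0$.

Take $Q=[0,\tau_1]\times[0,\tau_2]$. Given polynomials $f_0,\dots,f_e$, let $A$ be the $(\rho+e)\times\rho$ Sylvester matrix with entries $A_{m+l,m}=f_l$, padded with zero columns. It has rank $\rho$ wherever some $f_l\ne0$.

If $N_1<(\rho+1)\tau_1$, take $f=(1,w_1^{\tau_1})$. Then $\mathcal K$ is the kernel of a surjection $\mathcal O^{\rho+1}\to\mathcal O(\tau_1,0)^\rho$, so $\mathcal K=\mathcal O(-\rho\tau_1,0)$. Since $n_1-\rho\tau_1\le-2$ and $n_2\ge0$, we get $H^1(\mathcal K(n))\ne0$. The other direction is symmetric.

There remains the case $(\rho+1)\tau_i\le N_i<(\rho+2)\tau_i$ for both $i$. Take

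$$f=(1,\ w_1^{\tau_1}+w_2^{\tau_2},\ w_1^{\tau_1}w_2^{\tau_2}).$$

The lifts of these polynomials have no common zero on $\mathbb P^1\times\mathbb P^1$. The Buchsbaum–Rim complex is therefore exact, and gives

$$0\to\mathcal O(-(\rho+1)\tau)^\rho\to\mathcal O(-\rho\tau)^{\rho+2}\to\mathcal K\to0.$$

After twisting by $n$, the group $H^2$ is non-zero for the first term and zero for the second. Hence $H^1(\mathcal K(n))\ne0$.

*Proof of (iii).* Let $\rho=2t-1$ and $L=t^2\tau_1\tau_2$. Keep the same stencil, and put the lower corner of $\Lambda$ at the origin. Consider $\rho$ scalar fields $\phi=\phi_0=\chi_0$ and $\phi_m,\chi_m$ for $1\le m<t$, subject to

$$\phi_m=T_1^{\tau_1}\phi_{m-1},\qquad\chi_m=T_2^{\tau_2}\chi_{m-1},\qquad T_1^{\tau_1}\phi_{t-1}=T_2\phi,\qquad T_2^{\tau_2}\chi_{t-1}=0.$$

This system has rank $\rho$. On the quadrant it reduces to $T_2\phi=T_1^{t\tau_1}\phi$ and $T_2^{t\tau_2}\phi=0$. Thus $T_1^L\phi=0$, and the values $\phi(0,0),\dots,\phi(L-1,0)$ are free.

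So the covector $\psi\mapsto\phi(L-1,0)$ does not annihilate $\mathcal M(\Lambda)$. On a large rectangle, it annihilates every $J$-mode of order less than $L$. If $J$ contains an upper wall or both lower walls, this follows from the support of the mode. Otherwise $\Lambda_J$ is invariant under $T_1^{\pm1}$ or $T_2^{\pm1}$, and nilpotency forces $\phi=0$. ∎

### 3.5. Lower bounds in higher dimensions

Both phenomena below occur for Hermitian models. Given a column $f=(f_1,\dots,f_e)^{\mathrm T}$ of real polynomials of degree at most $\delta_0$, set

$$H_f(w)=\begin{pmatrix}0&f(w^{-1})^{\mathrm T}\\f(w)&0\end{pmatrix},\qquad Q=[-\delta_0,\delta_0]^D,\qquad\Lambda=[-\delta_0,n]^D.$$

This symbol is Hermitian on the unit torus, and it is singular for $e\ge2$. The bulk of $\Lambda$ is $[0,n-\delta_0]^D$. The first component $\phi$ of a bulk solution obeys $f_l(T)\phi=0$ and is decoupled from the other components.

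**Proposition 3.11.** *Let $D\ge2$. For each face $J$ there is a Hermitian nearest-neighbour symbol with the following property. For each fixed $s$, the spaces $\mathcal E_{J'}^s$ with $J'\ne J$ fail to span $\mathcal M(\Lambda)$ on all sufficiently large cubes.*

*Proof.* After reflections, $J$ consists of lower walls, which we identify with their directions. Take $f_i=w_i$ for $i\in J$ and $f_i=w_i-1$ for $i\notin J$. The indicator function of $\{j_i=0\text{ for all }i\in J\}$ solves the equations for $\phi$ and has $\phi(0)=1$.

In contrast, every $J'$-mode of order $s$ with $J'\ne J$ has $\phi(0)=0$, for one of three reasons.

- If $J'$ contains an upper wall, the mode vanishes at the origin once $n\ge s$.
- If $J'$ consists of lower walls and omits some $i\in J$, the equation $T_i\phi=0$ holds one step below the origin in direction $i$.
- If $J'$ consists of lower walls and contains some $i\notin J$, then $\phi$ is constant along the non-negative $i$-axis and vanishes far along it. ∎

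We next use the theorem of Mayr and Meyer [15] in the following form. *There are constants $c_0>0$ and $\delta_0$ such that, for all large $n'$, there exist rational polynomials $f_0,\dots,f_e$ in $n'$ variables, of degree at most $\delta_0$ and with $e=O(n')$, for which $f_0\in(f_1,\dots,f_e)$ but every representation $f_0=\sum_{l\ge1}h_lf_l$ has $\max_l\deg h_l\ge2^{2^{c_0n'}}$.*

**Proposition 3.12.** *There is a constant $c>0$ such that, for all large $D$, some Hermitian symbol with $d=O(D)$ and bounded stencil widths satisfies $\sum_J\mathcal E_J^s\ne\mathcal M(\Lambda)$ for every $s\le2^{2^{cD}}$, on all sufficiently large cubes.*

*Proof.* Take $n'=D-1$, and let $F_l$ be the homogenization of $f_l$ with the variable $w_D$. Let $E$ be the least exponent with $w_D^EF_0\in(F_1,\dots,F_e)$. Setting $w_D=1$ shows that $E+\delta_0\ge2^{2^{c_0(D-1)}}$.

Use the symbol $H_F$ and the covector $g=w_D^{E-1}F_0$, acting on the component $\phi$. By the minimality of $E$ and Lemma 3.1(b), $g$ does not annihilate $\mathcal M(\Lambda)$.

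Now consider a $J$-mode of order $s<E$, with $n$ large. If $J$ contains an upper wall, or the lower wall in direction $D$, the mode vanishes on the support of $g$. Otherwise $\Lambda_J^\circ\supseteq\mathbb N_0^{D-1}\times\mathbb Z$. Since $g\in w_D^{-1}(F_1,\dots,F_e)$, the covector $g$ is then a combination of bulk equations on $\Lambda_J$. In both cases $g$ annihilates the mode. ∎

For these symbols, Theorem 3.5 gives $s_*=2^{2^{O(D)}}$. Its doubly exponential form is therefore necessary, although we make no claim that its constants are sharp.

## 4. The kernel algorithm

Let $C$ be a boundary-modified BBT matrix with regular symbol, on a box with all $N_i\ge\tau_i$. Theorem 3.9 leads to the following procedure.

1. Choose grids satisfying (8).
2. For each $i$ and each $\zeta\in\Gamma_i$, compute the $d\tau_i$ extended and half-line solutions for $A_\zeta$ as in [1]. The size of each such problem is independent of the $N_l$. By Remark 3.8 and Theorem 3.9, the resulting functions form a basis $\{\psi^{(t)}\}$ of $\mathcal M(\Lambda)$.
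3. Form the *boundary matrix* $B$ with block entries $B_{jt}=(C\psi^{(t)})_j$, for $j\in\Lambda\setminus\Lambda^\circ$.
4. Output the vectors $\sum_t\alpha_t\psi^{(t)}$, where $\alpha$ runs through a basis of $\operatorname{Ker}B$.

The output is a basis of $\operatorname{Ker}C$. By (7), the matrix $B$ is square, of size $d(|\Lambda|-|\Lambda^\circ|)$, for every boundary condition. For $D\ge2$, this size grows with the surface of the sample.

## 5. Applications

### 5.1. An Ansatz for generalized eigenvectors

**Corollary 5.1.** *Let $C$ be a boundary-modified BBT matrix on any sample, with symbol $A$. Let $\epsilon\in\mathbb C$ and $\kappa\ge1$, and let $\delta\ge1$ bound the degree of $\hat A$ and of the lift of the identity. Every vector in $\operatorname{Ker}(C-\epsilon)^\kappa$ is a finite sum of modes of $(A-\epsilon)^\kappa$, of order $k(d+\kappa\delta)^{2^{k+3}}$.*

*For all but at most $d$ values of $\epsilon$, the symbol $A-\epsilon$ is regular. In that case, extended modes of order $\kappa\nu$ and single-wall modes of depth $\kappa\nu_b$ suffice, where $\nu$ and $\nu_b$ are the exponents of $A-\epsilon$.*

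*Proof.* Let $\kappa Q$ be the $\kappa$-fold sumset. If $j+\kappa Q\subseteq\Lambda$, then $j\in\Lambda^\circ$ and $j+r+(\kappa-1)Q\subseteq\Lambda$ for every $r\in Q$. By induction, $(C-\epsilon)^\kappa$ is boundary-modified with symbol $(A-\epsilon)^\kappa$ and stencil $\kappa Q$.

The lift of this symbol is the $\kappa$-th power of the lift of $A-\epsilon$. Degrees and pole orders are thus multiplied by at most $\kappa$, and Theorems 3.5 and 3.6 apply. Finally, if $A-\epsilon$ is singular, then $\epsilon$ is an eigenvalue of $A(1,\dots,1)$. ∎

The table collects our descriptions of the bulk solution space.

| Symbol | Sample | Modes that span | Order |
|---|---|---|---|
| regular | any | extended and single-wall | $\nu$ and $\nu_b$ |
| rank $\rho$, with $\rho,\tau_1,\tau_2\ge1$ | rectangle satisfying (9) | the nine faces | $2\rho^2\tau_1\tau_2$ |
| arbitrary | box with all $N_i>s_*$ | the $3^D$ faces | $s_*$ |
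| arbitrary | any | all sets of walls | $s_*$ |

### 5.2. The chiral $p$-wave superconductor

The planar analogue of the Majorana chain, with equal hopping and pairing $t\ne0$ and chemical potential $\mu$, both real, has the symbol

$$H(w)=\begin{pmatrix}-\mu-t(c_1+c_2)&t(s_1+\mathrm is_2)\\t(-s_1+\mathrm is_2)&\mu+t(c_1+c_2)\end{pmatrix},\qquad c_i=w_i+w_i^{-1},\quad s_i=w_i-w_i^{-1}.$$

We use the five-point stencil. Direct calculation gives

$$\det(H-\epsilon)=K-2(\mu+tc_1)(\mu+tc_2),\qquad K=\epsilon^2+\mu^2-8t^2.$$

Hence $H-\epsilon$ is regular for every $\epsilon$.

If $K\ne0$, a singular point of the zero curve must have $w_1,w_2\in\{\pm1\}$, so the determinant has no repeated factor. If $K=0$, it has a repeated factor exactly when $\mu=\pm2t$. Therefore $\nu=1$, except when $\mu^2=\epsilon^2=4t^2$. In that case $\nu=2$, because the off-diagonal entries do not vanish identically on the double lines.

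For a wall parallel to an axis, (2) gives $\nu_b=-1+1+1=1$. For a diagonal wall, with normal $(\pm1,\pm1)$, it gives $\nu_b=-2+1+1=0$.

Consequently, on a diamond of any size and for any boundary condition, every eigenvector is a finite sum of pure exponentials $z^ju$ with $H(z)u=\epsilon u$, unless $\mu^2=\epsilon^2=4t^2$. On a rectangle one must add plane waves confined to the outermost rows and columns. By Proposition 3.7, the bulk solution space of a large rectangle cannot be spanned without them.

## 6. Summary and outlook

The decomposition (1) extends to every dimension and every symbol once the two ends of the chain are replaced by intersections of walls. No Smith factorization in several variables is required: the local structure of the row module of the lifted symbol takes its place. Regularity then has a geometric meaning. It guarantees that no mode attached to two or more walls is needed, and it keeps the orders linear.

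Three limitations remain. The explicit basis covers only regular symbols on boxes. For singular symbols in $D=3$, our bound is polynomial in $d$ and the widths, but of impractically high degree, and a sharp analogue of Theorem 3.10 is open. Finally, the results solve the bulk equation only, and the boundary equation must in general still be treated numerically.
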